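# The Limits of Lyapunov Drift Transfer for the ID Policy in Weakly-Coupled MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu et al. analyze learning in average-reward weakly coupled MDPs by transferring a Lyapunov drift bound for the ID policy between nearby models. This avoids the policy's bias function, but leaves an additive slack of order $1/\sqrt N$ for $N$ arms. We determine how far the slack can be reduced, for fixed budget fractions and $S$-state arms that mix in $\tau$ steps under every stationary policy. For $C\log N\le L\le\sqrt N$, we construct systems of identical arms with $S,\tau=\mathrm{poly}(L)$ whose bias span under the ID policy is $e^{\Omega(L)}$. Evaluating the policy to accuracy $c\sqrt{\log\tau/N}$ then takes $e^{\Omega(L)}$ samples, while a constant multiple of this accuracy is always attainable with polynomially many. With two arm types, choosing the ID order is equally hard. If instead $S$ and $\tau$ are fixed, the slack can be lowered to $O(\log^3N/N)$ at polynomial cost, and no finite sample size guarantees $o(1/N)$.

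## 1 Introduction

A weakly coupled Markov decision process (WCMDP) has $N$ arms that evolve independently but share per-period budgets. The ID policy [3, 4] controls such a system by giving each arm its own policy and granting the requested actions in a fixed order until a budget runs out. Wu et al. [1] showed that planning this policy on an empirical model, built from $n$ samples per arm and state-action pair, gives an optimality gap of $\widetilde O(N\sqrt{S/n})+O(1/\sqrt N)$. Their full paper [2] has the same bound for heterogeneous arms.

Their proof compares the gain of one ID policy in two models. The usual tool for this is the simulation lemma, which involves the bias function of the $N$-armed chain. Wu et al. leave the size of this function open and use a Lyapunov function in its place. The price is an additive slack of order $1/\sqrt N$, which remains however close the two models are. We ask: *can the bias of the ID policy be controlled, and how much of the slack in drift transfer is necessary?*

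**Our Contribution.** Consider bounds of the form $|\widehat\rho^{\,\pi}-\rho^\pi|\le\Gamma\delta+\varepsilon$, where $\rho^\pi$ and $\widehat\rho^{\,\pi}$ are the gains of an ID policy in two models at distance $\delta$. Under the uniform mixing assumption of [1], with fixed budget fractions, the best worst-case slack is as follows.

| Allowed coefficient $\Gamma$ | Attainable slack | Necessary slack |
|---|---|---|
| Polynomial in $N,S,\tau$ | $O(\sqrt{\log\tau/N})$ | $\Omega(\sqrt{\log\tau/N})$ |
| Polynomial in $N$, arbitrary in $S,\tau$ | $O_{S,\tau}(\log^3N/N)$ | $\Omega(1/N)$, for any finite $\Gamma$ |

The first lower bound uses arms whose size and mixing time range from polylogarithmic to polynomial in $N$. It shows that no bound on the bias span can give polynomial sample complexity through the simulation lemma. The obstruction is statistical: with few samples, no method can tell an instance on which the ID policy is $N^{-2}$-optimal from one on which it has its worst-case gap.

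Our lower bounds concern ID policies built from the LP solution. They do not apply to learners that may output arbitrary policies. Appendix A discusses related work.

## 2 Problem setup

### 2.1 Model and performance criterion

Arm $i\in[N]$ has $S$ states, $A$ actions, a kernel $p_i$, a reward $r_i(s,a)\in[0,1]$ and costs $c_{k,i}(s,a)\in[0,1]$ for $k\in[K]$. Every joint action must satisfy $\sum_ic_{k,i}(s_i,a_i)\le\alpha_kN$, where $\alpha_k\in(0,1]$. Action $0$ is free.

The gain $\rho^\pi$ is the long-run average reward per arm, and $\rho^\star$ is its maximum. Our bounds hold for every initial state, which we omit. Write $P_\pi$ for the joint kernel under $\pi$ and $r_\pi$ for the expected reward per arm. When the joint chain is unichain, its bias $h^\pi$ solves $r_\pi+P_\pi h^\pi-h^\pi=\rho^\pi$. Let $\mathrm{sp}(f)=\max f-\min f$.

### 2.2 LP relaxation and the ID policy

The LP relaxation maximizes $\frac1N\sum_{i,s,a}y_i(s,a)r_i(s,a)$ over stationary state-action distributions $y_i$ of the arms. Its constraints are $\sum_iC_{k,i}\le\alpha_kN$, where $C_{k,i}=\sum_{s,a}y_i(s,a)c_{k,i}(s,a)$. Its value $\rho^{\rm rel}$ is at least $\rho^\star$ [4]. An optimal solution defines single-armed policies $\bar\pi_i(a\mid s)\propto y_i(s,a)$, taken to be uniform on states of zero mass.

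At each step, the ID policy $\pi_{\rm ID}$ draws an *ideal action* from $\bar\pi_i$ for every arm. The longest prefix of arms whose ideal actions fit all budgets plays them. The remaining arms are *cut* and play $0$. Call the order *$\beta$-admissible*, for $\beta\in(0,1]$, if

$$\sum_{i\le N-m}C_{k,i}\le\alpha_kN-\beta m+1\qquad(k\in[K],\ 0\le m\le N).\tag{1}$$

The reassignment algorithm of [1, 4] gives such an order. For each constraint using at least half its budget, it places stationary cost at least $\alpha_{\min}/4$ in every complete block of $d$ IDs, where $d$ depends only on $K$ and $\alpha_{\min}=\min_k\alpha_k$. Hence (1) holds with $\beta=\alpha_{\min}/(4d)$.

### 2.3 Nearby models and drift transfer

Two models $\mathcal M,\widehat{\mathcal M}$ are *within distance $\delta$* if they differ only in their kernels and $\|p_i(\cdot\mid s,a)-\widehat p_i(\cdot\mid s,a)\|_{\rm TV}\le\delta$ for all $i,s,a$. Hats denote quantities in $\widehat{\mathcal M}$. With probability $1-\zeta$, the empirical model from $n$ generative samples per $(i,s,a)$ is within distance

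$$\delta_n=O\Big(\sqrt{(S+\log(SAN/\zeta))/n}\Big).$$

For $\pi=\pi_{\rm ID}$, drift transfer [1, Eq. (7)] produces an inequality

$$\rho^{\rm rel}-\widehat\rho^{\,\pi}\le\varepsilon+\widehat{\mathbb E}^{\pi}\big[(\widehat P_\pi-P_\pi)W(X_\infty)\big],\tag{2}$$

where $X_\infty$ is the stationary joint state. The last term is at most $N\delta\,\mathrm{sp}(W)$. In [1], $W$ is a rescaled Lyapunov function and $\varepsilon=O(1/\sqrt N)$. The simulation lemma is the case $W=-h^\pi$, $\varepsilon=\rho^{\rm rel}-\rho^\pi$.

## 3 Main results

We use the assumption of [1, 2]. It includes randomized policies, since $\bar\pi_i$ may randomize.

**Assumption 1 (Uniform mixing).** *There is an integer $\tau\ge2$ such that, for every arm and every stationary single-armed policy, the induced chain $P$ has a stationary law $\mu$ with $\max_s\|P^\tau(s,\cdot)-\mu\|_1\le1/4$.*

Write $\varepsilon_{N,\tau}=\sqrt{\log\tau/N}$.

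**Theorem 1 (Hard family).** *There are absolute constants $c,C>0$ with the following property. For all integers $N\ge C$ and $C\log N\le L\le\sqrt N$, there are two arm types $+$ and $-$ with actions $\{0,1\}$, cost $a$, the same rewards and $S\le L^6$ states. They satisfy Assumption 1 with $\tau=L^{34}$ and are within distance $e^{-2cL}$.*

*For $\theta\in\{+,-\}^N$, let $\mathcal M^\theta$ have arm types $\theta$ and the single constraint $\sum_ia_i\le3N/4$. There is an integer $m\ge\sqrt N$ such that $\Delta:=m/(25N)\ge c\,\varepsilon_{N,\tau}$ and the following hold.*

*(a) The LP of $\mathcal M^\theta$, and of every model within distance $N^{-C}$ of it, has a unique solution. All these solutions give every arm the same single-armed policy. In $\mathcal M^\theta$, every order is $\frac12$-admissible and $\rho^{\rm rel}$ does not depend on $\theta$.*

*(b) If the last $\lceil N/4\rceil$ IDs have type $+$, then $\rho^{\rm rel}-\rho^{\pi_{\rm ID}}\le N^{-2}$.*

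*(c) If at least a third of the last $m$ IDs have type $-$, then $\rho^\star-\rho^{\pi_{\rm ID}}\ge\Delta$.*

Let $\mathcal M^+$ and $\mathcal M^-$ be the two instances with identical arms. They have the same ID policy.

**Corollary 2.** *In the setting of Theorem 1, with $C$ large enough:*

*(i) If (2) holds for $(\mathcal M,\widehat{\mathcal M})=(\mathcal M^+,\mathcal M^-)$ with $\varepsilon\le\Delta/2$, then $\mathrm{sp}(W)\ge e^{cL}$. In particular, $\mathrm{sp}(h^{\pi_{\rm ID}})\ge e^{cL}$ in $\mathcal M^+$.*

*(ii) No estimator making at most $e^{cL}$ adaptive generative queries in total is within $\Delta/3$ of $\rho^{\pi_{\rm ID}}$ with probability $2/3$ on both $\mathcal M^+$ and $\mathcal M^-$.*

*(iii) Suppose a learner makes at most $e^{cL}$ such queries and outputs an order for the ID policy. For some $\theta$, the best order has optimality gap at most $N^{-2}$, while the learned order has gap at least $\Delta$ with probability at least $3/4$.*

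Taking $L=\lfloor\sqrt N\rfloor$ gives lower bounds $e^{\Omega(\sqrt N)}$ with arms of polynomial size. Taking $L=\lceil\log^2N\rceil$ shows that, for every $\nu>0$, a slack of $\mathrm{poly}(S,\tau)N^{-1/2-\nu}$ has superpolynomial cost.

**Theorem 3 (Upper bounds).** *Let $\mathcal M$ satisfy Assumption 1 with $N\ge2$, and let $\pi$ be an ID policy of $\mathcal M$ with a $\beta$-admissible order. For every $\widehat{\mathcal M}$ within distance $\delta$:*

*(a) $|\widehat\rho^{\,\pi}-\rho^{\rm rel}|\le C(\tau\delta+\varepsilon_{N,\tau})$, where $C$ depends only on $K,\beta$.*

*(b) $|\widehat\rho^{\,\pi}-\rho^\pi|\le C'(N^3\delta+\log^3N/N)$, where $C'$ depends only on $K,\beta,S,\tau$.*

Apply (a) to both $\mathcal M$ and the empirical model. The empirical gain then estimates $\rho^\pi$ to accuracy $O(\varepsilon_{N,\tau})$ with $n=\widetilde O(S\tau^2N)$. So the threshold in Corollary 2(ii) is sharp up to a constant factor.

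Part (a) also shows that the plug-in policy of [1] satisfies, with probability $1-\zeta$,

$$\rho^\star-\rho^{\widehat\pi_{\rm ID}}\le C(\tau\delta_n+\varepsilon_{N,\tau}).\tag{3}$$

This removes the factor $N$ from the bound in [1]. By Theorem 1(a,c), the second term is tight for this algorithm, including the factor $\sqrt{\log\tau}$. We do not claim that the first term is optimal.

Part (b) shows that the arms in Theorem 1 must grow with $N$. Its own slack is optimal up to the logarithmic factor:

**Theorem 4 (Arms of fixed size).** *There is an absolute constant $\tau$ such that, for every $N\ge2$ and $0<\eta\le10^{-3}$, there are two WCMDPs within distance $\eta$ with $S=36$, $A=2$, $K=1$ and $\alpha_1=\frac12$. Both satisfy Assumption 1. They have a common ID policy with a $\frac12$-admissible order, and its two gains differ by at least $1/(25N)$.*

The bias span in these models is therefore at least $1/(25N^2\eta)$, which is unbounded even for $N=2$. Letting $\eta\to0$ also shows that no sample budget depending only on $N,S,A,\tau$ evaluates the ID policy to accuracy $1/(60N)$ with probability $2/3$ on every instance.

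## 4 Technical Overview

**Storing a bit in the budget noise.** A large bias requires the system to remember something for a long time. Assumption 1 prevents an arm from keeping a bit in two separate regions of its state space, because a stationary policy could then stay in either region. Our arms therefore pass regularly through a hub that erases the bit.

Near the end of the ID order, the probability that a request is granted varies slowly and is sometimes close to $0$ or $1$. An arm with bit $+$ waits until most of its requests are granted, and an arm with bit $-$ waits until most are denied. It then passes through the hub and recovers its bit by measuring the grant rate again. Each such cycle fails with probability $e^{-\Omega(L)}$. A transition too rare to appear in the data can thus set the bits of about $\sqrt{N\log L}$ arms.

**Coupling to unconstrained arms.** For Theorem 3(a), we couple the system to independent stationary arms that ignore the budgets. The disagreements lie in a suffix of the order and a sparse set of other arms. A weighted count of the two contracts every $O(\tau)$ steps.

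**Erasing the memory.** An arm forgets its past if it is uncut for $\tau$ consecutive steps, or cut for $\tau$ consecutive steps. For fixed $S$ and $\tau$, we show that one of these happens with probability $N^{-o(1)}$ for every arm except the last $\lceil\log^3N\rceil$. Runs of cuts are the difficult case, because arms that were cut may later request less. We tilt the cost noise so that it grows geometrically and outruns this feedback. Coupling the arms one at a time then gives Theorem 3(b).

## A Related Work

The closest work is [1, 2], which introduces drift transfer because the bias is hard to control. To our knowledge, no earlier result shows that the bias of the ID policy can be large under Assumption 1, or determines the necessary slack.

In planning, the ID policy and its $O(1/\sqrt N)$ gap are due to [3], with the heterogeneous version in [4]. A counterexample to the policy in [8] uses a periodic single-armed chain, which Assumption 1 excludes. Other policies achieve smaller gaps for homogeneous arms under non-degeneracy and local stability [6, 7], and [2] shows how to learn the policy of [6]. Khun [9] gives examples in which good recurrence properties of the arms are not inherited by the joint MDP. Our examples concern the chain of one near-optimal policy and match its Lyapunov guarantee.

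Several tools below are borrowed. Hiding a rare transition from the data is a standard lower-bound device, used for example in [10] to show that the bias span cannot be estimated. Coupling to unconstrained arms follows the idea of [5], and tracking a growing uncut prefix follows [3, 4]. We also use the Mineka coupling [11] and the spectral argument for expander walks [12].

## B Proofs of Theorem 1 and Corollary 2

We use two standard facts here and in Appendix D.

**(F1)** Suppose the rows of $P^\tau$ are pairwise within $1/2$ in total variation. Then $\psi=\sum_{t\ge0}(P^tf-\mu f)$ solves $f+P\psi-\psi=\mu f$ and has $\mathrm{sp}(\psi)\le2\tau\,\mathrm{sp}(f)$. Consequently, changing each row of $P$ by at most $\delta$ moves the stationary law by at most $2\tau\delta$.

**(F2)** Under Assumption 1, the rows of $P^\tau$ are pairwise within $1/4$. In a model within distance $\delta\le1/(8\tau)$, they are within $1/4+2\tau\delta\le1/2$. That model therefore satisfies Assumption 1 with $3\tau$.

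In this appendix constants are absolute, and $N,L$ are large.

### B.1 The arms

Set

$$T=L^4,\quad\lambda=L^{-2},\quad\gamma=L^{-5},\quad\kappa=N^{-2},\quad q_0=\tfrac58-\tfrac1N,\quad q_1=\tfrac78-\tfrac1N.$$

Let $\eta=e^{-c_0L}$, with $c_0$ given by Lemma 7. A state is $(u,x,w,z)$, and the reward is $r=(z+\kappa\mathbf 1\{a=x\})/2$. All random draws below are independent.

- **Level** $u\in\{0,1\}$. With probability $\lambda$ it is replaced by a fair bit. Otherwise it is unchanged.
- **Request** $x\in\{0,1\}$. It is redrawn each step as Bernoulli$(q_u)$, using the new level. A step with $x=1,a=0$ is a *denial*. The *signal* $Y$ of a step is $2a-1$ if $x=1$, and a fair sign if $x=0$.
- **Controller** $w$. It stores a mode and the counters that the mode needs.
  - $\mathrm{Wait}_b$, for $b=\pm1$, sums the signals over successive windows of $L$ steps. A window *succeeds* if $b\sum Y\ge L/4$. After the first success, or after $L^3$ windows, the controller goes to Hub.
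  - Hub is a single state. A fair coin decides whether to stay or to start Read.
  - Read sums $L$ signals. It then starts $\mathrm{Wait}_+$ if the sum is nonnegative, and $\mathrm{Wait}_-$ otherwise.
- **Health** $z\in\{0,1\}$. A denial in $\mathrm{Wait}_-$, called *damage*, sets $z=0$. Then, with probability $\gamma$, $z$ is replaced by a fair bit.

Finally, with probability $\eta$ a *leak* overrides the controller's move and sends it to the start of $\mathrm{Wait}_{\theta_i}$. This is the only difference between the types, so they are within distance $\eta$. Keeping only reachable counter values gives $S\le8(2L^5+L^2+1)\le L^6$.

**Lemma 5.** *Both types satisfy Assumption 1 with $\tau=L^{34}$.*

*Proof.* Fix a stationary policy and let $s^\circ=(0,0,\mathrm{Hub},0)$. Without leaks, the controller reaches Hub within $2T$ steps. From Hub, the next state is $s^\circ$ with probability at least $c\lambda\gamma$. So the expected hitting time of $s^\circ$ from any state is at most $H=CL^{11}$. Also $P(s^\circ,s^\circ)\ge1/8$.

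Write $P(s^\circ,\cdot)=\frac18\mathbf 1_{s^\circ}+\frac78P'$. A path from $s^\circ$ consists of i.i.d. cycles of mean length at most $H+2$. Each cycle has $j$ holding steps with probability $\frac78 8^{-j}$, followed by an excursion that starts with a $P'$-step and ends at $s^\circ$.

Run two copies until each hits $s^\circ$, and then give them the same excursions. Couple their holding numbers so that $(0,1)$ and $(1,0)$ each have probability $7/64$, and the numbers are otherwise equal. The difference between the end times of the $k$-th cycles is a lazy simple random walk. Its initial absolute value has mean at most $2H$, so it avoids zero for $k$ cycles with probability at most $CH/\sqrt k$. Once it reaches zero, use equal holding numbers.

Take $k$ to be a large multiple of $H^2$. By Markov's inequality, the copies coincide from time $CH^3\le L^{34}$ onward with probability at least $7/8$. ∎

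The same paths show that the all-$s^\circ$ state is reachable from every joint state under every stationary policy. So all joint chains are unichain, and we work with their two-sided stationary versions. Stationarity of $z$ gives, for every arm,

$$\tfrac12-\mathbb P(\text{damage})/\gamma\le\mathbb Ez\le\tfrac12.\tag{4}$$

**Lemma 6.** *Theorem 1(a) holds, with single-armed policy $a=x$ and $\rho^{\rm rel}=\rho_0:=\frac14+\frac\kappa2$.*

*Proof.* Let $f=z/(2\gamma)$. Then $r+p_if-f$ equals $\rho_0$ if $a=x$, and is at most $\rho_0-\kappa/2$ otherwise.

Let $\widehat p_i$ be within $\delta\le N^{-C}$ of $p_i$. The error $(\widehat p_i-p_i)f$ is at most $\delta/\gamma$ in absolute value. By (F1) and (F2), the Poisson equation for this error under $\widehat p_i$ and the policy $a=x$ has a solution $\psi$ with $\mathrm{sp}(\psi)\le4\tau\delta/\gamma$. Hence

$$r+\widehat p_i(f+\psi)-(f+\psi)$$

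is constant on the pairs with $a=x$. On the other pairs it is smaller by at least $\kappa/2-O(\tau\delta/\gamma)>0$. Averaging over any stationary state-action distribution shows that only the distribution of the policy $a=x$ maximizes the arm's reward. When $\delta=0$, the maximum is $\rho_0$.

This policy has cost $\frac34-\frac1N$ under $p_i$, which gives (1) with $\beta=\frac12$. Under $\widehat p_i$ its cost is at most $\frac34-\frac1N+2\tau\delta\le\frac34$, so it is LP-feasible.

Finally, every state has positive mass. Steps with $x=0$ can produce any signal sequence, and any step can produce any $(u,x,z)$. These transitions have probability at least $c\lambda\gamma>\delta$, so the chain is irreducible under $\widehat p_i$. ∎

### B.2 The bit persists

Let $m=\lceil c_1\sqrt{N\log L}\rceil$ for a small constant $c_1$. Under the ID policy, a request of arm $i$ is granted exactly when $\sum_{j<i}x_j\le3N/4-1$. Arms with $i\le3N/4$ are never denied.

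Fix an arm $i$ of type $b$, where either $b=+$ and $i>3N/4$, or $b=-$ and $i>N-m$. Define

$$M_t=\sum_{j<i}\big(u_{j,t}-\tfrac12\big),\qquad g_t=2\,\mathbb P\Big(\sum_{j<i}x_{j,t}\le\tfrac{3N}4-1\ \Big|\ M_t\Big)-1.$$

Given the paths of all levels, the signals $Y_t$ of arm $i$ are independent with means $q_{u_{i,t}}g_t$. Note that $q_0,q_1\in[\frac12,\frac78]$. Draw a hub coin at every time, whether or not it is used. Call $t$ *regular* if:

1. $|g_s-g_{s'}|\le0.05$ for all $s,s'\in[t,t+3L]$.
2. On $[t,t+L)$, we have $|\sum_s(Y_s-q_{u_{i,s}}g_s)|\le L/100$, and the signals of steps with $x=0$ sum to at least $-L/100$.
3. Some hub coin in $[t,t+L)$ says "leave".
4. $bg_s\ge0.9$ for some $s\in[t,t+T)$.

These events do not involve the controllers or the leaks, so their probabilities do not depend on $\eta$.

**Lemma 7.** *For an absolute $c_0>0$, each time is irregular with probability at most $e^{-3c_0L}=\eta^3$.*

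*Proof.* Condition 2 fails with probability $e^{-\Omega(L)}$ by Hoeffding's inequality. Condition 3 fails with probability $2^{-L}$.

For condition 1, changing one level changes $g_t$ by at most twice the largest atom of the sum of the other $i-2$ requests. At least $N/3$ of these have the same success probability, so this atom is $O(1/\sqrt N)$. Thus $|g_s-g_{s'}|\le C|M_s-M_{s'}|/\sqrt N$. The difference $M_s-M_{s'}$ is a sum of independent centered terms in $[-1,1]$, with total variance at most $3L\lambda N=3N/L$. Bernstein's inequality and $L\le\sqrt N$ give $\mathbb P(|g_s-g_{s'}|>0.05)\le2e^{-cL}$. Take a union bound over $s,s'$.

For condition 4, the threshold $3N/4-1$ minus the conditional mean of $\sum_{j<i}x_{j,t}$ equals

$$(N-i+1)\big(\tfrac34-\tfrac1N\big)-M_t/4.$$

The conditional variance is at most $N/4$. By Chebyshev's inequality, $M_t\le-12\sqrt N$ implies $g_t\ge0.9$. If $i>N-m$, then $M_t\ge4m+12\sqrt N$ implies $g_t\le-0.9$. The standard binomial estimate gives $\mathbb P(\pm M_t\ge a)\ge ce^{-Ca^2/N}$ for $0\le a\le N/20$. So, for small $c_1$, the set $E$ of level vectors with $bg\ge0.9$ has stationary probability at least $1/L$.

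The joint level chain $Q$ is reversible with eigenvalues $(1-\lambda)^j$. Hence $0\preceq Q\preceq(1-\lambda)I+\lambda\Pi$, where $\Pi$ projects onto constants. For $f$ vanishing on $E$, Cauchy–Schwarz gives $\langle f,Qf\rangle\le(1-\lambda/L)\|f\|^2$. The stationary chain therefore avoids $E$ at $T$ consecutive times with probability at most $(1-\lambda/L)^{T-1}\le e^{-L/2}$. ∎

**Lemma 8.** *If $b=+$, then $\mathbb P(\text{damage})\le\eta$. If $b=-$, then $\mathbb Ez\le1/4$.*

*Proof.* Suppose $\mathrm{Wait}_b$ starts at time $t$ and all times in $[t,t+2T]$ are regular. Follow the controller in the absence of leaks.

By conditions 4, 1 and 2, one of its $L^3$ possible windows has $b\sum Y\ge(0.85/2-0.01)L>L/4$. So the wait ends with a successful window, starting at some time $t'$. By condition 2, that window contains a time with $bg_s\ge0.24$. By condition 1, $bg_s\ge0.19$ throughout $[t',t'+3L]$. By condition 3, the following Read lies in this interval. Its sum therefore satisfies $b\sum Y\ge(0.19/2-0.01)L>0$.

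Thus the controller returns to the start of $\mathrm{Wait}_b$ within $2T$ steps, without visiting $\mathrm{Wait}_{-b}$. If $b=-$, the second part of condition 2 forces a denial in the successful window. Each such cycle then causes damage.

Let $-J$ be the last time, up to $0$, at which a leak placed the controller at the start of $\mathrm{Wait}_b$. The variable $J$ has mean at most $1/\eta$ and is independent of regularity. So $[-J,2T]$ contains an irregular time with probability at most $(1/\eta+2T+1)\eta^3\le\eta$. Outside this event, the controller has followed the cycles above since time $-J$. This proves the claim for $b=+$.

For $b=-$, suppose also that $J\ge4T$ and that the health is not refreshed in the last $4T$ steps. Those steps contain a complete cycle, so $z_0=0$. Therefore $\mathbb Ez\le\eta+4T\eta+4T\gamma\le1/4$. ∎

### B.3 Completing the proofs

*Theorem 1(b).* By Lemma 8 and (4), every arm earns at least $\frac14-\frac{\eta}{2\gamma}$. This is at least $\rho_0-N^{-2}$, because $L\ge C\log N$.

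*Theorem 1(c).* By (4), no arm earns more than $\rho_0$. By Lemma 8, at least $m/3$ arms earn at most $\rho_0-\frac18$. So $\rho^{\pi_{\rm ID}}\le\rho_0-m/(24N)$.

It remains to show $\rho^\star\ge\rho_0-N^{-2}$. Consider the policy that grants all requests if possible, and otherwise grants a uniformly random subset of size $\lfloor3N/4\rfloor$. Each request is granted with probability at least $0.7$. Given the levels, an arm's signals are independent with means at least $0.2$. So any fixed window has a negative sum with probability at most $e^{-L/50}$. An arm is in $\mathrm{Wait}_-$ only if a leak occurred or a negative window ended in the last $T$ steps. Hence $\mathbb P(\text{damage})\le T(\eta+e^{-L/50})$, and (4) gives the claim.

Taking $c\le c_0/2$ small and then $C$ large proves Theorem 1. ∎

*Corollary 2.* For (i), inequality (2) and Theorem 1(c) give $N\eta\,\mathrm{sp}(W)\ge\Delta/2$. This implies $\mathrm{sp}(W)\ge e^{cL}$. By Theorem 1(b), the choice $W=-h^{\pi_{\rm ID}}$ has slack at most $N^{-2}\le\Delta/2$.

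For (ii) and (iii), couple each query with a query to the leak-free arm. Except with probability $\eta e^{cL}\le e^{-cL}$, the output equals the output on leak-free arms, whose law does not depend on $\theta$. The gains in $\mathcal M^+$ and $\mathcal M^-$ differ by at least $\Delta-N^{-2}>2\Delta/3$. This proves (ii).

For (iii), draw $\theta$ uniformly. With probability $1-o(1)$, it has at least $\lceil N/4\rceil$ plus signs, and at least $m/3$ minus signs among the last $m$ IDs of the leak-free output. So, for some $\theta$, both properties and the coupling hold with probability at least $3/4$. Apply Theorem 1(b,c). ∎

## C Proof of Theorem 4

Arm 1 is a *source*. Regardless of the actions, its request $x$ alternates between runs of zeros and runs of ones. Run lengths are independent and uniform on $\{3,4\}$. This is an irreducible aperiodic chain on eight states, which we pad with states that are left immediately. Its reward is $\mathbf 1\{a=x\}$ and its cost is $a$.

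The other arms have cost $a/2$ and signal $Y=2a-1$. They move as follows.

- Mode $\mathrm{Wait}_b$ stores its step count and previous signal. It ends once its last two signals are $(-b,b)$, or after nine steps. The arm then moves to $o_1$ or $o_2$ with equal probability.
- State $o_1$ leads to $o_2$. State $o_2$ leads to the start of $\mathrm{Wait}_Y$, where $Y$ is the signal at $o_2$.

This uses $2\cdot17+2=36$ states. Action $1$ earns $1$. Action $0$ earns $0$ in $\mathrm{Wait}_-$ and $\frac12$ elsewhere. In model $\theta\in\{+,-\}$, each move is overridden by a leak with probability $\eta$. A leak goes to the start of $\mathrm{Wait}_\theta$ with probability $1-\eta$, and otherwise to a uniform state.

For every stationary policy and every $\eta\in[0,\frac12]$, state $o_2$ is reachable from everywhere. Its possible return times include two consecutive integers. All these chains are therefore unichain and aperiodic. They form a compact set, so Assumption 1 holds with an absolute $\tau$.

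The LP attains value $1$ exactly when the source plays $a=x$ and the other arms always play $1$. Every arm then has mean cost $\frac12$, and every state of the other arms has positive mass. So both models have the same ID policy, and its order is $\frac12$-admissible. In stationarity, only arm $N$ is ever cut, and it is cut exactly when $x=1$. Its mean reward is

$$\tfrac34-\tfrac12\,\mathbb P(\text{cut while in }\mathrm{Wait}_-).$$

Runs of signal $b$ start at most eight steps apart. Without leaks, a wait begun at the start of $\mathrm{Wait}_b$ therefore ends at the first step of such a run. The arm is at $o_2$ one or two steps later, while the signal is still $b$, so it returns to $\mathrm{Wait}_b$. Successive waits end at most 11 steps apart, and every $\mathrm{Wait}_-$ ends with a cut.

Now condition on the last leak. The displayed probability is at most $\eta$ in model $+$, and at least $(1-12\eta)/11$ in model $-$. For $\eta\le10^{-3}$, the rewards of arm $N$ differ by at least $1/25$. ∎

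## D Proof of Theorem 3(a)

### D.1 A coupling lemma

Consider the ID rule with any single-armed policies whose $\tau$-step rows are pairwise within $1/2$ in total variation. Suppose their stationary costs satisfy, for some real numbers $\ell_k$,

$$\sum_{i\le N-m}C_{k,i}\le\alpha_kN-\beta m+\ell_k\qquad(k\in[K],\ 0\le m\le N).\tag{5}$$

The *reference* consists of independent, two-sided stationary state-action paths $\bar X_{i,t}$ under these policies. Put

$$\xi_{k,i,t}=c_{k,i}(\bar X_{i,t})-C_{k,i},\qquad Z_t=1+\max_{k,\ 0\le j\le N}\Big(\ell_k+\sum_{i\le j}\xi_{k,i,t}\Big)^+.$$

An arm is *matched* if its state and ideal action agree with the reference. A prefix *leaves room* if its ideal costs are at most $\alpha_kN-1$ for all $k$.

**Lemma 9.** *There are $\chi<1$ and $C$ depending only on $\beta$, and a block length $B\in[\tau,C\tau]$, with the following property. From any initial state, the ID system can be coupled to the reference, with nonnegative variables $\Phi_0=N,\Phi_1,\dots$, so that (i)–(iii) hold. Here $Z^{(j)}$ is the maximum of $Z_t$ over the block $[jB,(j+1)B)$.*

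*(i) At most $\Phi_j$ arms have states different from the reference at time $jB$. Throughout the block, all prefixes of length at most $N-C(\Phi_j+Z^{(j)})$ leave room.*

*(ii) $\mathbb E\Phi_{j+1}\le\chi\mathbb E\Phi_j+C\,\mathbb EZ^{(j)}$. Also, $\Phi_{j+1}\le\chi\Phi_j+C(Z^{(j)}+\log N)$ with probability at least $1-N^{-2}$.*

*(iii) Let $n_t$ count the arms whose states differed from the reference at the start of the current block, or that were cut earlier in it. All other arms are matched at time $t$. Within a block, $n_{t+1}\le C(n_t+Z_t)$.*

*Proof.* Let $\chi_0=1/(1+\beta)\ge\frac12$. We begin with a deterministic observation. For $Z\ge Z_t$, let

$$m'=\lceil\chi_0m+(Z+e)/\beta\rceil,$$

and suppose $m'\le N$. Suppose also that, among the first $N-m'$ arms, the unmatched ones lie in the last $m$ IDs or in a set of size $e$. Then this prefix has ideal cost at most

$$\alpha_kN-\beta m'+Z-1+e+(m-m')^+\le\alpha_kN-1,\tag{6}$$

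because $(m-m')^+\le(1-\chi_0)m=\beta\chi_0m$.

Set $\epsilon=\beta(1-\chi_0)/8$ and $B=\tau\lceil\log_2(1/\epsilon)\rceil$. At the start of a block, independently for each arm, jointly draw the next $B$ reference steps and an unconstrained path from the actual state. Make the paths identical if their starting states agree. Otherwise couple them so that their final states agree with probability at least $1-\epsilon$. The actual arm follows its unconstrained path until it is first cut, and then uses fresh randomness for the rest of the block. Both systems have the correct laws.

We maintain numbers $(m,e)$ such that, at the start of a block, the differing states lie in the last $m$ IDs or in a set of size $e$. Initially $(m,e)=(N,0)$. Let $\Phi=m+2e/\beta$.

Define $m'$ using $Z=Z^{(j)}$, capped at $N$. By (6) and induction on time, none of the first $N-m'$ arms is cut during the block. Moreover,

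$$m'\le\chi_0\Phi+2Z^{(j)}/\beta.$$

This proves (i). The next pair is $(m',e')$, where $e'$ counts the unconstrained paths that end away from the reference.

Given the past, $e'$ is a sum of independent indicators with total mean at most $\epsilon\Phi$. Thus $\mathbb E[\exp(e')\mid\text{past}]\le\exp(2\epsilon\Phi)$, and $e'\le2\epsilon\Phi+2\log N$ with probability at least $1-N^{-2}$. This gives (ii) with $\chi=(1+\chi_0)/2$.

For (iii), apply (6) with $m=0$ and $e=n_t$. At most $\lceil(Z_t+n_t)/\beta\rceil$ arms are cut at time $t$. ∎

### D.2 Proof of Theorem 3(a) and (3)

We may assume $\tau\delta\le1/8$. By (F1) and (F2), Lemma 9 applies in $\widehat{\mathcal M}$ with $\ell_k=1+2N\tau\delta$. The reference earns within $2\tau\delta$ of $\rho^{\rm rel}$ per arm. Hoeffding's maximal inequality and a union bound over $KB$ pairs $(k,t)$ give

$$\mathbb EZ^{(j)}\le C\big(N\tau\delta+\sqrt{N\log(KB)}\big).$$

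By Lemma 9(ii), $\limsup_j\mathbb E\Phi_j$ obeys a bound of the same form. At each time in block $j$, at most $C(\Phi_j+Z^{(j)})$ arms have a state or actual action different from the reference. Dividing by $N$ proves (a).

For (3), we use the decomposition of [1]. By (F2), part (a) also applies with the two models exchanged. Since $\widehat\rho^{\,\pi_{\rm ID}}\le\widehat\rho^{\,\rm rel}$,

$$\rho^\star-\rho^{\widehat\pi_{\rm ID}}\le(\rho^{\rm rel}-\widehat\rho^{\,\pi_{\rm ID}})+(\widehat\rho^{\,\rm rel}-\rho^{\widehat\pi_{\rm ID}})\le C(\tau\delta_n+\varepsilon_{N,\tau}).\qquad∎$$

## E Proof of Theorem 3(b)

Constants may now depend on $K,\beta,S,\tau$, so we may assume $N$ is large. Let $d_k=\alpha_kN-\sum_iC_{k,i}\ge0$. Average (1) with the bound $\sum_{i\le N-m}C_{k,i}\le\alpha_kN-d_k$. This gives (5) in $\mathcal M$, with $\beta/2$ in place of $\beta$ and $\ell_k=(1-d_k)/2$.

Use Lemma 9 with these parameters. Choose a multiple $t_0=O(\log N)$ of $B$ with $\chi^{t_0/B}N\le1$. Set $t_1=t_0+B-1$ and $I=N-\lceil\log^3N\rceil$.

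**Lemma 10.** *Fix $i\le I$ and any initial state. With probability at least $e^{-C\sqrt{\log N}}$, the first $i-1$ arms either leave room at every time in $[t_0,t_1]$, or have ideal costs exceeding a budget at every such time.*

*Proof.* **Step 1: separating the constraints.** Define

$$\sigma_k^2=\sum_j\mathbb E\xi_{k,j,0}^2,\qquad\bar\sigma_k=\sigma_k+\log N,\qquad\omega=(\log N)^{1/(8K+12)}.$$

By pigeonhole, there is $R\in\{\omega^2,\omega^4,\dots,\omega^{2K+2}\}$ such that no ratio $d_k/\bar\sigma_k$ lies in $(R,R\omega^2]$. Call $k$ *near* if $d_k\le R\bar\sigma_k$, and *far* otherwise. Let $\sigma$ be the largest $\bar\sigma_k$ over near constraints, or $\log N$ if there are none. Note that $R\omega\le(\log N)^{1/4}$.

Consider any law under which the reference arms are independent and $\sum_j\mathrm{Var}(\xi_{k,j,t})\le2\sigma_k^2$. Bernstein's maximal inequality gives failure probability $O(e^{-c\omega}\log N)=o(1)$ for the event

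$$\Big|\sum_{j\le j'}(\xi_{k,j,t}-\mathbb E\xi_{k,j,t})\Big|\le\omega\bar\sigma_k\quad\text{for all }k,\ j',\ 0\le t\le t_1.\tag{7}$$

Under the original law, (7) implies $Z_t\le2\omega\sigma$. By Lemma 9(i,ii), with probability $1-o(1)$ all prefixes of length at most $N-C_0\omega\sigma$ leave room throughout $[t_0,t_1]$. This proves the lemma unless

$$N-i+1<C_0\omega\sigma.\tag{8}$$

Assume (8). Since $i\le I$, we have $\sigma\ge\log^2N$. So some near constraint $k_0$ has $\sigma_{k_0}\ge\sigma/2$.

**Step 2: a direction of geometric growth.** Let $\mathcal F_t$ be the reference filtration, and define martingale differences

$$D^{(l)}_{k,j,t}=\mathbb E[\xi_{k,j,t+l}\mid\mathcal F_t]-\mathbb E[\xi_{k,j,t+l}\mid\mathcal F_{t-1}].$$

They are bounded by $1$ and depend only on arm $j$. By mixing, $\xi_{k,j,t}=\sum_{l\ge0}D^{(l)}_{k,j,t-l}$. Use the Hilbert norm $\|D_k^{(l)}\|^2=\sum_j\mathbb E(D^{(l)}_{k,j,0})^2$. Orthogonality gives $\sum_l\|D_k^{(l)}\|^2=\sigma_k^2$.

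The centered $(\tau+1)$-step state-action kernel has norm at most $1/4$ on $L^\infty$ and at most $2$ on $L^1$. By interpolation, its squared $L^2$ norm is at most $1/2$. Hence $\sum_{l>\tau}\|D_k^{(l)}\|^2\le\sigma_k^2/2$. Some $l_0\le\tau$ therefore has $\|D_{k_0}^{(l_0)}\|^2\ge\sigma_{k_0}^2/(2\tau+2)$.

For $0<v\le\frac12$, let $G_{k,j,t}=\sum_lv^lD^{(l)}_{k,j,t}$. Then $|G_{k,j,t}|\le2$ and $\|G_k\|\le2\sigma_k$. Let $v_0\le\frac12$ be the constant chosen in Step 4, which depends only on $\beta$.

The power series $\phi(v)=\langle G_{k_0},D_{k_0}^{(l_0)}\rangle/\sigma_{k_0}^2$ has coefficients in $[-1,1]$, and one of its first $\tau+1$ coefficients is at least $1/(2\tau+2)$. Such series form a compact family on $[0,\frac12]$, and none vanishes on an interval. So $\max_{[v_0/2,v_0]}|\phi|\ge c$.

Fix a maximizing $v$, and let $k_*$ maximize $\|G_k\|$ over near constraints. Then $\widetilde\sigma:=\|G_{k_*}\|\ge c\sigma$.

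**Step 3: changing the measure.** Put

$$U=R\omega\sigma,\qquad U_t=Uv^{t_0-t},\qquad F_j=\sum_{s\le t_1}v^{t_0-s}G_{k_*,j,s}.$$

Tilt the reference by the density $\prod_j(1+UF_j/\widetilde\sigma^2)$. Each factor has mean one and is $1+o(1)$ uniformly, since $|F_j|\le C$ and $R\omega/\sigma\to0$. The arms remain independent, and their variances at most double. The density has second moment at most

$$\exp(CU^2/\widetilde\sigma^2)\le e^{C\sqrt{\log N}}.$$

Let $\mathcal E$ be event (7) with the tilted means. It has tilted probability $1-o(1)$. By Cauchy–Schwarz, its original probability is at least $e^{-C\sqrt{\log N}}$.

By orthogonality and stationarity, for $t\le t_1$,

$$\mathbb E[F_j\xi_{k,j,t}]=\sum_{l\ge0}v^{t_0-t+l}\,\mathbb E[G_{k_*,j,0}D^{(l)}_{k,j,0}]=v^{t_0-t}\,\mathbb E[G_{k_*,j,0}G_{k,j,0}].$$

So every prefix sum of type $k$ has tilted mean at most $U_t\|G_k\|/\widetilde\sigma$. The full sum of type $k_*$ has tilted mean exactly $U_t$.

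For near $k$, the prefix means are at most $U_t$. For far $k$, they are at most $CR\omega\bar\sigma_k=o(d_k)$. Hence, on $\mathcal E$,

$$Z_t\le U_t+2\omega\sigma,\qquad\sum_j\xi_{k_*,j,t}\ge U_t-\omega\sigma\qquad(0\le t\le t_1).\tag{9}$$

**Step 4: forcing consecutive cuts.** Work under the original law, on $\mathcal E$. Discard the failure events of Lemma 9(ii), whose total probability $O(N^{-2}\log N)$ is negligible.

Since $\omega\sigma=o(U)$, (9) gives $Z_t\le2vU$ for $t<t_0$ and $Z_t\le2U_t$ for $t\in[t_0,t_1]$. Lemma 9(i,ii) gives $n_{t_0}\le C_1vU$, where $C_1$ depends only on $\beta$. Enlarge $C_1$ to at least three times the constant in Lemma 9(iii), and set $v_0=1/(4C_1)$.

If $n_t\le C_1vU_t$, then $n_t+Z_t\le3U_t$, so $n_{t+1}\le C_1U_t=C_1vU_{t+1}$. By induction, $n_t\le U_t/4$ throughout $[t_0,t_1]$. At each such time, the ideal type-$k_*$ cost of the first $i-1$ arms is at least

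$$\alpha_{k_*}N-d_{k_*}+U_t-\omega\sigma-n_t-(N-i+1).$$

By (8) and $d_{k_*}\le R\sigma$, the terms $d_{k_*}$, $\omega\sigma$ and $N-i+1$ are all $o(U)$. Since $U_t\ge U$, this cost exceeds the budget. ∎

**Completing the proof.** Every prefix of arms is itself a Markov chain under the ID policy. Couple two copies of the first $I$ arms as follows. Use common randomness on the longest prefix whose states agree, and independent randomness on the rest.

Let $i$ be the first disagreeing arm. The event in Lemma 10 depends only on the earlier arms. On that event, both copies of arm $i$ follow one stationary policy for $B\ge\tau$ steps: either $\bar\pi_i$, or the policy that always plays $0$. By Assumption 1, their final conditional laws overlap in mass at least $3/4$. Independent copies therefore meet by time $t_1+1$ with conditional probability at least $9/(16S)$.

Repeating these attempts, all $I$ arms couple in expected time at most

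$$CN(\log N)\,e^{C\sqrt{\log N}}\le CN^2.$$

Let $r^I$ be the contribution of the first $I$ arms to $r_\pi$, and let $\bar\rho$ be its stationary mean. The coupling shows that $W=\sum_{t\ge0}(P_\pi^tr^I-\bar\rho)$ converges and has $\mathrm{sp}(W)\le CN^2$. At every state,

$$\bar\rho\le r_\pi+P_\pi W-W\le\bar\rho+\lceil\log^3N\rceil/N.$$

Averaging along a trajectory of $\mathcal M$ places $\rho^\pi$ in this interval. Averaging along a trajectory of $\widehat{\mathcal M}$ places $\widehat\rho^{\,\pi}$ within $N\delta\,\mathrm{sp}(W)\le CN^3\delta$ of the same interval. ∎
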